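# Comparing Terminologies in Fuzzy $\mathcal{ALC}$: How Many Truth Degrees Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy $\mathcal{ALC}$ with Zadeh's connectives is known for being no harder to reason in than classical $\mathcal{ALC}$. The reason is that few truth degrees matter: two thresholds decide subsumption, and the degrees written in a knowledge base determine its possible answers. We ask how many degrees matter when two terminologies are compared, that is, when we want them to yield the same truth-value bounds on all sets of assertions that avoid some given private symbols.

For primitive assertions, the worst-case answer is a tower of exponentials. There are acyclic terminologies of size $O(h^2)$ that differ, but agree whenever the number of distinct degrees is at most a tower of height $h$. A tower of height linear in the size always suffices, and the comparison problem is nevertheless NEXPTIME-complete. For arbitrary assertions and cyclic terminologies, the number of degrees has no computable bound and the problem is undecidable.

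## 1. Introduction

Knowledge bases change over time. Terminologies are simplified, extended with auxiliary concepts, or replaced by others, and their users need to know whether any answer is affected. For classical Description Logics (DLs), this need has produced a detailed theory of conservative extensions, inseparability and query containment (Ghilardi, Lutz, & Wolter, 2006; Bienvenu, ten Cate, Lutz, & Wolter, 2014; Botoeva et al., 2017).

The same need arises with imprecise knowledge. In the multimedia retrieval setting for which Straccia (2001) designed fuzzy $\mathcal{ALC}$, indexing tools produce assertions with degrees, and objects are ranked by the truth-value bounds that follow from these assertions and a terminology. A change of terminology should preserve the bounds whatever the tools produce.

One expects this to be as easy to check as in the crisp case. Straccia shows that entailment remains PSPACE-complete, that two thresholds suffice to test subsumption (his Proposition 7), and that the best truth-value bounds lie in a set of linear size read off the knowledge base (his Proposition 9). Later work reduces the logic to a crisp DL (Straccia, 2004), and it is now regarded as semantically very close to its classical counterpart (Gebhart, Schröder, & Wild, 2026). However, the reduction needs to know the degrees, and when terminologies are compared the assertions have not yet been written. So, *how many distinct degrees does it take to tell two terminologies apart?* To our knowledge, this question has not been considered.

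Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. Assertions may use any symbol outside a given set of private ones. We prove the following.

- There are acyclic terminologies of size $O(h^2)$ that can be told apart by primitive assertions, but by no set of assertions with at most $\mathrm{tow}(h)$ degrees (Proposition 4). In classical $\mathcal{ALC}$, if primitive assertions tell two terminologies apart, exponentially many of them suffice.
- If primitive assertions tell apart two terminologies of size $s$, then $\mathrm{tow}(O(s))$ degrees suffice. Despite the size of these counterexamples, agreement on primitive assertions is NEXPTIME-complete. The upper bounds allow general specialisations, and hardness holds for acyclic terminologies (Propositions 2 and 3).
- With complex concepts in the assertions and cycles in the terminologies, agreement is undecidable, and no computable function bounds the number of degrees needed (Proposition 5). This holds already for conservative extensions, which are 2EXPTIME-complete in classical $\mathcal{ALC}$ (Ghilardi et al., 2006).

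The only truth functions involved are $\min$, $\max$ and $1-x$. For acyclic terminologies with complex assertions, our first two lower bounds apply, but we leave decidability open.

Section 2 recalls the logic, Section 3 defines the problem, and Section 4 collects some basic properties. Sections 5 and 6 treat primitive and arbitrary assertions, respectively. Section 7 discusses earlier work and open points.

## 2. A Brief Review of Fuzzy $\mathcal{ALC}$

### 2.1 Concept and Interpretation

Concepts are built from $\top$, $\bot$ and primitive concepts $A$ by means of $\sqcap$, $\sqcup$, $\neg$, $\forall R$ and $\exists R$, where $R$ is a role. An interpretation $\mathcal I$ has a nonempty domain $\Delta$. It maps primitive concepts to functions $\Delta\to[0,1]$, roles to functions $\Delta^2\to[0,1]$, and the individuals under consideration to distinct elements. We omit the superscript $\mathcal I$ when it is clear. The symbols $\top,\bot,\sqcap,\sqcup,\neg$ are read as $1,0,\min,\max,1-x$, and

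$$(\exists R.C)(d)=\sup_e\min\{R(d,e),C(e)\},\qquad(\forall R.C)(d)=\inf_e\max\{1-R(d,e),C(e)\}.$$

### 2.2 Assertion, Terminology and Truth-Value Bound

An *assertion* $\alpha$ is $a{:}C$ or $(a,b){:}R$. It is *primitive* if it is $a{:}A$ or $(a,b){:}R$. The *fuzzy assertions* $\langle\alpha\ge n\rangle$ and $\langle\alpha\le n\rangle$ bound the value of $\alpha$ by a rational *degree* $n\in[0,1]$. We write $\langle\alpha=n\rangle$ for both together and tacitly drop vacuous bounds. The letter $\Sigma$ always denotes a finite set of fuzzy assertions.

A *specialisation* $A\prec C$ requires $A(d)\le C(d)$ for all $d$, and a *definition* $A:\approx C$ requires equality. A *terminology* is a finite set of such axioms with distinct left-hand sides. For readability we may write $A\prec C$ and $A\prec D$ in place of the single axiom $A\prec C\sqcap D$. A terminology is *acyclic* if no primitive concept depends on itself through the axioms. This is the setting of Straccia (2001). A *general terminology* is any finite set of axioms $C\prec D$, so it can express any terminology. Size is the number of symbol occurrences.

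The bounds $glb(T\cup\Sigma,\alpha)$ and $lub(T\cup\Sigma,\alpha)$ are the infimum and the supremum of the values of $\alpha$ in the models of $T\cup\Sigma$, with $\inf\emptyset=1$ and $\sup\emptyset=0$.

## 3. Interchangeable Terminologies

The input to our problem consists of two (general) terminologies $T_1,T_2$, some of whose primitive concepts and roles are declared *private*. Symbols, concepts and assertions are *public* if they involve no private symbol.

We call $T_1$ and $T_2$ *interchangeable* if

$$glb(T_1\cup\Sigma,\alpha)=glb(T_2\cup\Sigma,\alpha)\quad\text{and}\quad lub(T_1\cup\Sigma,\alpha)=lub(T_2\cup\Sigma,\alpha)\tag{1}$$

for all public $\Sigma$ and $\alpha$. They are *interchangeable on primitive assertions* if (1) holds for all public primitive $\Sigma$ and $\alpha$. The second notion also covers any fixed repertoire of complex descriptions and queries, such as $\exists\mathsf{About}.\mathsf{Ferrari}$, since these can be given public names in both terminologies.

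**Example 1** Let $P$ be private and consider

$$\mathsf{Reviewed}\prec P\sqcup\mathsf{Flagged},\qquad\mathsf{Indoor}\prec\neg P\sqcup\neg\mathsf{Outdoor}.$$

Suppose an image is described by $\langle i{:}\mathsf{Reviewed}\ge1\rangle$, $\langle i{:}\mathsf{Indoor}\ge n\rangle$ and $\langle i{:}\mathsf{Outdoor}\ge1-m\rangle$. Then $P(i)=1$ is possible exactly when $n\le m$. Hence the $glb$ of $i{:}\mathsf{Flagged}$ is $0$ if $n\le m$, and $1$ otherwise. A terminology can thus compare two degrees and act on the outcome. □

We say that a public $\Sigma$ *separates $T_1$ from $T_2$* if $T_1\cup\Sigma$ is satisfiable and $T_2\cup\Sigma$ is not.

**Proposition 1** *If $\Sigma$ separates one terminology from the other, then (1) fails for $\Sigma$ and some public primitive $\alpha$. Conversely, if (1) fails for public $\Sigma$ and $\alpha$, then $\Sigma$ together with one bound on $\alpha$ separates one terminology from the other.*

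*Proof:* For the first claim, take $\alpha=a{:}A$ with $A$ new. One $glb$ is $0$ and the other is $1$. For the second, choose a rational $n$ strictly between two bounds that differ. Add $\langle\alpha\le n\rangle$ if they are lower bounds, and $\langle\alpha\ge n\rangle$ if they are upper bounds. □

## 4. Basic Properties

### 4.1 Rounding

A *grid* is a finite set $N$ of rationals in $[0,1]$ that contains $0,\frac12,1$ and is closed under $1-x$. Its *inner points* are those in $(\frac12,1)$. Any $m$ degrees generate a grid with at most $2m+3$ points. A tuple or an interpretation is *over* $N$ if all its values lie in $N$.

A *rescaling* is a nondecreasing map $\rho:[0,1]\to[0,1]$ with $\rho(0)=0$ and $\rho(1-x)=1-\rho(x)$. It is a *rounding onto* $N$ if it has range $N$ and fixes every point of $N$. Rounding towards $\frac12$ is an example.

A rescaling commutes with the connectives and with attained suprema and infima. Hence, if the suprema and infima in a model of $T$ are attained, applying $\rho$ to its primitive concepts and roles applies $\rho$ to every concept and gives another model of $T$.

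The next lemma is essentially known (Straccia, 2004; Hájek, 2005).

**Lemma 1** *Let $T$ be a general terminology, $\mathcal I$ a model of $T\cup\Sigma$, and $\rho$ a rounding onto a grid $N$ that contains the degrees of $\Sigma$. Then $T\cup\Sigma$ has a finite model over $N$. If a given assertion $\alpha$ has value $x$ in $\mathcal I$, the model can be chosen so that $\alpha$ has value $\rho(x)$.*

*Proof:* First take as domain all infinite sequences $(d_i)$ of elements of $\mathcal I$, with individuals as constant sequences. Interpret primitive concepts and roles by limits along a fixed nonprincipal ultrafilter. By induction, each concept $C$ has value $\lim C^{\mathcal I}(d_i)$ at $(d_i)$, and the suprema and infima are attained. Indeed, at a quantifier it suffices to choose a successor of $d_i$ that is optimal up to $1/i$.

Next apply $\rho$. Finally, identify unnamed elements that agree on all subconcepts of $T$, $\Sigma$ and $\alpha$, and give a pair of classes the largest role degree of a pair of their members. The values of these subconcepts do not change. □

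The proof bounds the size of the model, so satisfiability is decidable.

The lemma also shows that differences between satisfiable terminologies are always visible on consistent knowledge bases. Let $\Sigma$ be a minimal set separating $T_1$ from $T_2$, and remove a member, say $\langle\alpha\ge n\rangle$. The rest is satisfiable with both terminologies. The $lub$ of $\alpha$ is at least $n$ under $T_1$. It is below $n$ under $T_2$, since a value close enough to $n$ could be rounded to $n$.

### 4.2 Pattern and Type

The *pattern* of a tuple $(x_1,\dots,x_l)$ records which inequalities hold between the *terms* $0,\frac12,1,x_i,1-x_i$. Two tuples have the same pattern iff a bijective rescaling maps one to the other. Every pattern of length $l$ occurs over any grid with at least $l$ inner points.

Fix a list $C_1,\dots,C_k$ of all subconcepts of $T_1$ and $T_2$. For $T\in\{T_1,T_2\}$, a *$T$-type* is the vector $t$ of values of these concepts at an element of a finite model of $T$. We write $t(C)$ for the entry of $C$, and $t\xrightarrow{R,r}t'$ if

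$$\min\{r,t'(C)\}\le t(\exists R.C)\quad\text{and}\quad\max\{1-r,t'(D)\}\ge t(\forall R.D)$$

for all listed $\exists R.C$ and $\forall R.D$. This relation holds along every edge of degree $r$ in a model, and it persists when $r$ decreases. Conversely, adding edges that satisfy it changes the value of no listed concept. Both this relation and the property of being a $T$-type are preserved by rescalings, so they depend only on patterns.

The $T$-types over $N$ can be computed by the usual elimination procedure. Start with the vectors in $N^k$ that obey the propositional truth functions and the axioms of $T$. Repeatedly delete $t$ if, for some listed $\exists R.C$, there are no $r\in N$ and remaining $t'$ with $t\xrightarrow{R,r}t'$ and $\min\{r,t'(C)\}=t(\exists R.C)$. Treat $\forall R.C$ dually.

No $T$-type over $N$ is deleted, since it is realised in a finite model over $N$. Conversely, let $R(t,t')$ be the largest $r\in N$ with $t\xrightarrow{R,r}t'$. The surviving vectors, if any, then form a model of $T$ in which $t$ has type $t$. We call it the *canonical model* over $N$.

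## 5. Comparison on Primitive Assertions

### 5.1 A Decision Procedure

A *translation over* $N$ is a map $\theta$ from the $T_1$-types over $N$ to $T_2$-types such that

(a) $\theta(t)(A)=t(A)$ for each listed public primitive concept $A$;

(b) $t\xrightarrow{R,r}t'$ implies $\theta(t)\xrightarrow{R,r}\theta(t')$, for public $R$ and $r\in N$.

**Lemma 2** *There is a translation over $N$ iff no primitive $\Sigma$ with degrees in $N$ separates $T_1$ from $T_2$.*

*Proof:* ⇒) Let $\mathcal I$ be a finite model of $T_1\cup\Sigma$ over $N$, interpreting at least one individual, and let $t_a$ be the type of the individual $a$. Take disjoint finite models of $T_2$ realising the types $\theta(t_a)$. Interpret $a$ as a new copy of the realising element, with the same outgoing edges and no incoming ones. For public $R$, add edges $R(a,b)=R^{\mathcal I}(a,b)$. By (b), the result is a model of $T_2$. Give unlisted primitive concepts at individuals their values in $\mathcal I$. By (a), the result satisfies $\Sigma$.

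⇐) If there are no $T_1$-types, use the empty map. Otherwise take an individual $a_t$ for each $T_1$-type $t$ over $N$. For the public $A$ and $R$ occurring in the list, assert $\langle a_t{:}A=t(A)\rangle$, and assert $\langle(a_t,a_{t'}){:}R\ge r\rangle$ whenever $r\in N$ and $t\xrightarrow{R,r}t'$. These assertions hold in the canonical model of $T_1$, and hence in some finite model of $T_2$. Let $\theta(t)$ be the type of $a_t$ there. □

It remains to deal with all grids at once. Call $\theta$ *uniform* if, for each pattern and each $j$, a single term among $0,\frac12,1,t_i,1-t_i$ gives $\theta(t)_j$ for all $t$ of that pattern.

**Lemma 3** *There is $K\le\mathrm{tow}(O(k))$ such that the following are equivalent.*

1. *There is a translation over every grid.*
2. *There is a translation over a grid with $K$ inner points.*
3. *There is a uniform translation over a grid with $2k+1$ inner points.*

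*Proof:* Clearly 1 implies 2.

3 ⇒ 1) Every pattern of a $T_1$-type occurs over the given grid, so the same terms define $\theta$ on all $T_1$-types. This map commutes with bijective rescalings. Any triple $(t,r,t')$ has length $2k+1$, so such a rescaling moves it into the given grid. The conditions on a translation hold there, and therefore everywhere.

2 ⇒ 3) Let $\theta$ be the translation, and write $\hat z=\max\{z,1-z\}$. The *support* of $t$ is the set of inner points among the $\hat t_i$.

We colour each $(k+1)$-set $F$ of inner points. For every $T_1$-type $t$ over the grid generated by $F$, every $j\le k$ and every $x\in F$, record whether $z\ge\frac12$ and whether $\hat z\ge x$, where $z=\theta(t)_j$. Records for different sets $F$ are compared through the order isomorphism of their grids. There are at most $4^{k(k+1)(2k+5)^k}$ colours.

By Ramsey's theorem, for large $K$ there is a set of $5k+3$ inner points all of whose $(k+1)$-subsets have the same colour. The required $K$ is at most a tower of height $O(k)$ topped by a polynomial in $k$ and the number of colours (Erdős & Rado, 1952). Thus $K\le\mathrm{tow}(O(k))$.

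Put $l=2k+1$, and let

$$w_0<v_1<w_1<\dots<v_l<w_l$$

be the $4k+3$ smallest points of that set. Let $N'$ be the grid generated by $v_1,\dots,v_l$. For $t$ over $N'$ and $w\in\{w_0,\dots,w_l\}$, the support of $t$ together with $w$ can be padded to a $(k+1)$-set using the $k$ remaining points. Consequently,

$$\text{whether }z\ge\tfrac12\text{ and whether }\hat z\ge w\text{ depend only on }j\text{ and the pattern of }(t,w).\tag{2}$$

Let $\rho$ be the rounding onto $N'$ that sends $[\frac12,w_0)$ to $\frac12$, each $[w_{i-1},w_i)$ to $v_i$, and $[w_l,1]$ to $1$. Since $\rho$ fixes $N'$, the map $\rho\circ\theta$ is a translation over $N'$. We show that it is uniform.

Let $u_1<\dots<u_p$ be the support of $t$, and put $u_0=\frac12$ and $u_{p+1}=1$. Each interval $(u_i,u_{i+1})$ contains one of the points $w_0,\dots,w_l$. By (2), the truth of $\hat z\ge w$ is the same for all such points $w$ in the interval, and it depends only on $i$, $j$ and the pattern of $t$. Let $i$ be the first index for which it is false, or $p+1$ if there is none. Then $\rho(\hat z)=u_i$. By (2) with $w=w_0$, the pattern of $t$ also determines whether $\rho(z)$ is $u_i$ or $1-u_i$. □

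**Proposition 2** *For general terminologies, interchangeability on primitive assertions is in NEXPTIME. If it fails for terminologies of total size $s$, some primitive $\Sigma$ with at most $\mathrm{tow}(O(s))$ degrees separates one from the other.*

*Proof:* Fix a grid with $2k+1$ inner points. Compute the types over it, of which there are at most $(4k+5)^k$ for each terminology. Guess a uniform translation in each direction and verify it. Proposition 1 and Lemmas 2 and 3 give correctness. They also show that $2K+3$ degrees suffice for separation. □

### 5.2 The Complexity Lower Bound

This lower bound and the next use public roles $R,R'$ and private primitive concepts $K_1,\dots,K_q$, which serve as colours. Let

$$\mathit{Diff}_q=\mathop{\sqcap}\limits_{c\le q}\,(\forall R.\neg K_c\sqcup\forall R'.\neg K_c).$$

Two facts follow directly from the semantics.

**(D1)** If $R(e,d)=R'(e,d')=K_c(d)=K_c(d')=1$ for some $c,d,d'$, then $\mathit{Diff}_q(e)=0$.

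**(D2)** Suppose the $K_c$ are the crisp classes of a colouring of the domain. Then $\mathit{Diff}_q(e)\ge\varepsilon$ unless some $d,d'$ of the same colour satisfy $R(e,d)>1-\varepsilon$ and $R'(e,d')>1-\varepsilon$.

**Proposition 3** *For acyclic terminologies, interchangeability on primitive assertions is NEXPTIME-complete, and interchangeability is NEXPTIME-hard.*

*Proof:* A Boolean circuit with $2l$ inputs defines a graph on $\{0,1\}^l$ whose edges are the accepted pairs. Deciding whether this graph is 3-colourable is NEXPTIME-complete (Papadimitriou & Yannakakis, 1986).

Let $\Phi$ be a role-free concept, in private names $P_i,P'_i$ for the inputs and private names for the gates, which classically says that the gates are evaluated correctly and the circuit accepts. Let $E,G,B_1,\dots,B_l$ be public, and let $T_1$ consist of $E\prec\Phi$ and, for $i\le l$,

$$E\prec(P_i\sqcap\forall R.B_i)\sqcup(\neg P_i\sqcap\forall R.\neg B_i),\qquad E\prec(P'_i\sqcap\forall R'.B_i)\sqcup(\neg P'_i\sqcap\forall R'.\neg B_i).$$

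With $Z$ private, $T_2$ adds

$$G\prec K_1\sqcup K_2\sqcup K_3,\qquad E\prec(Z\sqcap\neg Z)\sqcup\mathit{Diff}_3.$$

Suppose the graph is 3-colourable, and take any model of $T_1$. Read values above $\frac12$ as true and all others as false. Give each $d$ the colour of the vertex spelled by the $B_i(d)$, and set $Z=\frac12$. The last axiom needs checking only where $E(e)=\varepsilon>\frac12$. There $\Phi(e)>\frac12$, so the $P_i(e)$ and the $P'_i(e)$ spell an edge $(u,u')$. Every $d$ with $R(e,d)>1-\varepsilon$ spells $u$, and every $d'$ with $R'(e,d')>1-\varepsilon$ spells $u'$. So (D2) applies. We have obtained a model of $T_2$ by changing only private symbols. As $T_2$ extends $T_1$, the two are interchangeable.

Suppose the graph is not 3-colourable. For each vertex $u$, assert $\langle u{:}G\ge1\rangle$ and $\langle u{:}B_i=u_i\rangle$. For each edge $e=(u,u')$, assert $e{:}E$, $(e,u){:}R$ and $(e,u'){:}R'$ with degree $1$. These primitive assertions are satisfiable with $T_1$. By (D1), a model of them and $T_2$ would give a 3-colouring. □

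### 5.3 The Number of Degrees

We now show that the tower in Proposition 2 cannot be avoided. The idea is to let assertions describe graphs that need many colours only when they involve very many degrees.

Consider the directed graph whose vertices are the nondecreasing, nonconstant $k$-tuples from a chain with $M$ elements, with an arc $a\to b$ iff

$$a_{i+1}\le b_i\quad(1\le i\le k-1)\qquad\text{and}\qquad b_i\le a_{i+2}\quad(1\le i\le k-2).$$

It has no loops. Let $\chi(k,M)$ be its chromatic number.

Closely related graphs are coloured by Avart, Kay, Reiher and Rödl (2017), whose dyadic approach we follow. We need a version in which the number of colours is polynomial in $k$.

**Lemma 4** *For $k\ge8$ and $n\ge1$, we have $\chi(k,2^n)\le3k+\chi(k-3,n+1)$.*

*Proof:* Take the chain $\{0,\dots,2^n-1\}$. Let $\delta(x,y)\in\{1,\dots,n\}$ be the position of the most significant bit in which $x$ and $y$ differ, and let $\delta(x,x)=0$. If $x\le y\le z$, then $\delta(x,z)=\max\{\delta(x,y),\delta(y,z)\}$.

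For a vertex $a$, put $f_i=\delta(a_i,a_{i+1})$ and $\bar f_i=\max\{f_1,\dots,f_i\}$. The largest $f_i$ occurs at a unique position, because the most significant nonconstant bit of $a$ switches exactly once. Define $g_i$ and $\bar g_i$ in the same way for $b$.

If $a\to b$, then $[b_i,b_{i+1}]\subseteq[a_{i+1},a_{i+3}]$ and $[a_{i+2},a_{i+3}]\subseteq[b_i,b_{i+2}]$. Thus, for $1\le i\le k-3$,

$$g_i\le\max\{f_{i+1},f_{i+2}\},\qquad f_{i+2}\le\max\{g_i,g_{i+1}\},\qquad\bar g_i\le\bar f_{i+2}.\tag{3}$$

The *mirror* of $a$ is given by $a^*_i=2^n-1-a_{k+1-i}$. Mirroring reverses the sequence $f$, and $a\to b$ iff $b^*\to a^*$.

Consider the following at most $3k$ properties of a vertex $a$.

- $(\mathrm A_p)$, for $3\le p\le k-3$: the maximum of $f$ is at position $p$.
- $(\mathrm B_j)$, for $4\le j\le k-1$: $\bar f_{j-3}=\bar f_{j-1}<f_j$.
- $(\mathrm B^*_j)$, for $4\le j\le k-1$: the mirror $a^*$ has $(\mathrm B_j)$.

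No arc $a\to b$ joins two vertices with the same property. For $(\mathrm A_p)$, (3) would give

$$f_p\le\max\{g_{p-2},g_{p-1}\}<g_p\le\max\{f_{p+1},f_{p+2}\}<f_p.$$

For $(\mathrm B_j)$, it would give $f_j\le\bar g_{j-1}=\bar g_{j-3}\le\bar f_{j-1}<f_j$. The case $(\mathrm B_j^*)$ follows by mirroring. So $3k$ colours suffice for the vertices having one of these properties.

Call a remaining vertex *rising* if the maximum of $f$ is at a position $p\ge k-2$, and *falling* if $p\le2$. Mirroring exchanges these two classes. A rising vertex satisfies

$$\bar f_i<\bar f_{i+2}\qquad(1\le i\le k-3).\tag{4}$$

Indeed, equality would force $p>i+2$, and the first $j$ with $f_j>\bar f_i$ would give $(\mathrm B_j)$. Dually, in a falling vertex $\max\{f_i,f_{i+1}\}$ exceeds all later entries.

No arc joins the two classes. If $a\to b$ with $a$ rising and $b$ falling, then (3) and (4) give the contradiction

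$$\max\{g_1,g_2\}\le\bar f_4<\max\{f_5,f_6\}\le\max\{g_3,g_4,g_5\}.$$

If $a$ is falling and $b$ is rising, they give the contradiction

$$\max\{f_3,f_4\}\le\bar g_3<\max\{g_4,g_5\}\le\max\{f_5,f_6,f_7\}.$$

It therefore suffices to colour the rising vertices and give each falling vertex the colour of its mirror.

Map a rising $a$ to $(\bar f_3,\dots,\bar f_{k-1})$. By (4), this is a nonconstant nondecreasing $(k-3)$-tuple from $\{0,\dots,n\}$. Suppose $a\to b$ with both rising. Since $\bar f_2<\bar f_4$, (3) gives

$$\bar f_{i+1}=\max\{f_3,\dots,f_{i+1}\}\le\bar g_i\qquad(3\le i\le k-2).$$

Together with $\bar g_i\le\bar f_{i+2}$, this says that the map preserves arcs. Hence $\chi(k-3,n+1)$ colours suffice for the rising vertices. □

Put $M_h=2\,\mathrm{tow}(h)+5$, so that $M_{h+1}\le2^{M_h-1}$. There are $462$ nondecreasing $5$-tuples from a chain with $M_0=7$ elements. Induction on $h$ gives

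$$\chi(3h+5,M_h)\le462+3h(3h+5).\tag{5}$$

**Proposition 4** *For each $h\ge1$ there are acyclic terminologies $T_1,T_2$ of size $O(h^2)$ such that*

1. *equation (1) holds for every public $\alpha$ and every public $\Sigma$ with at most $\mathrm{tow}(h)$ distinct degrees, primitive or not;*
2. *some primitive $\Sigma$ separates $T_1$ from $T_2$.*

*Proof:* Let $k=3h+5$, and let $q$ be the right-hand side of (5). For $k$-tuples $a$ and $b$, consider the sequence

$$(x_1,\dots,x_{2k})=(a_1,a_2,b_1,a_3,b_2,\dots,a_k,b_{k-1},b_k).\tag{6}$$

If it is strictly increasing, then $a$ and $b$ are vertices and $a\to b$.

Let $E,G,V_1,\dots,V_k$ and the members of $\mathcal X=\{L_j,U_j:j\le2k\}$ be public. Put $(R_j,W_j)=(R,V_i)$ if the $j$-th entry of (6) is $a_i$, and $(R_j,W_j)=(R',V_i)$ if it is $b_i$. The terminology $T_1$ consists of

$$L_j\prec\forall R_j.W_j,\qquad U_j\prec\forall R_j.\neg W_j\qquad(j\le2k).$$

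The terminology $T_2$ adds the following axioms, in which $K_c,D,P_j,Q_X$ are private:

$$\begin{aligned}
G&\prec K_1\sqcup\dots\sqcup K_q, & D&\prec\mathit{Diff}_q,\\
L_{j+1}&\prec\neg P_j\sqcup\neg U_j\quad(j<2k),\qquad & X&\prec\neg Q_X\sqcup D\quad(X\in\mathcal X),\\
E&\prec\bigsqcup_{j<2k}P_j\sqcup\bigsqcup_{X\in\mathcal X}Q_X.
\end{aligned}$$

Both terminologies are acyclic and of size $O(h^2)$.

**Claim 1.** By Proposition 1, and since $T_2$ extends $T_1$, it suffices to show that no set with at most $\mathrm{tow}(h)+1$ degrees separates $T_1$ from $T_2$. If such a set is satisfiable with $T_1$, Lemma 1 gives a model over a grid with at most $M_h$ points. We reinterpret its private symbols.

By (5), the graph on this grid has a proper $q$-colouring. Give an element $d$ the colour of $(V_1(d),\dots,V_k(d))$ if this tuple is a vertex, and any colour otherwise. Let the $K_c$ be the colour classes, and give $D$ the values of $\mathit{Diff}_q$. At each element $e$, we set one of the $P_j,Q_X$ to $1$ and the others to $0$.

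If $L_{j+1}(e)\le1-U_j(e)$ for some $j$, choose $P_j$. All axioms then hold at $e$.

Otherwise choose $Q_X$ for an $X\in\mathcal X$ whose value $\varepsilon=X(e)$ is least. We must check that $\mathit{Diff}_q(e)\ge\varepsilon$. Suppose $R(e,d)>1-\varepsilon$ and $R'(e,d')>1-\varepsilon$, and form (6) from the tuples of $d$ and $d'$. By $T_1$ and the choice of $\varepsilon$, we have $L_j(e)\le x_j\le1-U_j(e)$ for all $j$. Hence

$$x_j\le1-U_j(e)<L_{j+1}(e)\le x_{j+1}.$$

So $d$ and $d'$ have different colours, and (D2) applies.

**Claim 2.** By Ramsey's theorem, there is a finite set of rationals in $(0,1)$ such that every $q$-colouring of its increasing $k$-tuples is constant on the tuples from some $2k$-element subset.

Take an individual for each increasing tuple $a$, and assert $\langle a{:}G\ge1\rangle$ and $\langle a{:}V_i=a_i\rangle$. For each pair $a,b$ for which (6) is strictly increasing, take an individual $e$. Assert $e{:}E$, $(e,a){:}R$ and $(e,b){:}R'$ with degree $1$, together with $\langle e{:}L_j\ge x_j\rangle$ and $\langle e{:}U_j\ge1-x_j\rangle$ for all $j$. Taking exactly the stated values, and $0$ elsewhere, gives a model of $T_1$.

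Suppose these assertions had a model of $T_2$. Colour each tuple $a$ by some $c$ with $K_c(a)=1$. Some individual $e$ joins two tuples of the same colour, so $D(e)=0$ by (D1). Every $X\in\mathcal X$ is positive at $e$, so no $Q_X(e)$ equals $1$. Therefore some $P_j(e)$ equals $1$, which gives

$$x_{j+1}\le L_{j+1}(e)\le1-U_j(e)\le x_j,$$

a contradiction. □

A failed subsumption is witnessed by two fuzzy assertions. These two terminologies therefore also have exactly the same subsumptions between public concepts.

## 6. Comparison on Arbitrary Assertions

Complex assertions can describe a long path with a degree at every position, and a cyclic specialisation can carry a degree along that path. Together they allow distant degrees to be compared.

**Proposition 5** *Interchangeability of possibly cyclic terminologies is undecidable, and indeed $\Pi^0_1$-complete. This holds even if $T_1$ is fixed, $T_2$ adds specialisations to $T_1$, and the private symbols are exactly the new ones. Moreover, no computable function of the input bounds the number of degrees needed to separate $T_1$ from $T_2$.*

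*Proof:* Satisfiability is decidable, so Proposition 1 puts the problem in $\Pi^0_1$. For hardness, take an instance $(x_i,y_i)_{i\le l}$ of Post's correspondence problem, with nonempty strings over $\{0,1\}$. We construct terminologies that can be separated iff the instance has a solution.

**Words and faults.** We use *top* letters $0^t,1^t,\#^t,\dagger$ and *bottom* letters $0^b,1^b,\#^b$. A *word* is a finite sequence of letters in which $\dagger$ occurs exactly once, at the end. It is *well formed* if it belongs to

$$\{x_i^t\,y_i^b:i\le l\}^+\,\#^t\,\#^b\,\dagger,$$

where $x_i^t$ and $y_i^b$ are $x_i$ and $y_i$ written in top and bottom letters.

A *valued word* has a value $v_p\in[0,1]$ at each position $p$. If it is well formed, let $t_1,\dots,t_{m+1}$ be the values at its top positions and $b_1,\dots,b_{m'}$ those at its bottom positions. For $i\le m$ and $j\le m'$, call $(i,j)$ *aligned* if $t_i\le b_j\le t_{i+1}$. A valued word has a *fault* if it is not well formed or one of the following holds.

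**(F1)** $b_1\le t_1$ or $t_2\le b_1$.

**(F2)** For some aligned $(i,j)$, the $i$-th top letter and the $j$-th bottom letter carry different symbols from $\{0,1,\#\}$.

**(F3)** For some aligned $(i,j)$ with $i<m$ and $j<m'$, either $b_{j+1}\le t_{i+1}$ or $t_{i+2}\le b_{j+1}$.

In a fault-free word, induction on $i$ shows that $t_i<b_i<t_{i+1}$ and that the $i$-th top and bottom symbols agree, until both are $\#$. Such a word therefore spells a solution, and it has more distinct values than the solution string has symbols.

Conversely, a solution gives a fault-free word. Choose rationals $t_1<b_1<t_2<\dots<b_m<t_{m+1}$ in $(0,1)$. Then only the pairs $(i,i)$ are aligned.

**An automaton for faults.** Each alternative in (F1)–(F3) is a conjunction of at most three non-strict inequalities between values. For its $c$-th inequality, put a mark $P_c$ on the position of the left side and a mark $P'_c$ on the position of the right side. Let $\mathcal L$ consist of the well-formed words marked in one of these ways, where for (F2) the two symbols must differ, together with the unmarked ill-formed words.

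Call a marking *respected* if $v_p\le v_{p'}$ whenever $p$ bears $P_c$ and $p'$ bears $P'_c$. A valued word has a fault iff it has a respected marking that puts it in $\mathcal L$.

The placement of the marks refers only to letters and to first and next top or bottom positions. So we can compute a nondeterministic finite automaton for $\mathcal L$, with transitions $(q,\sigma,\mu,q')$, where $\sigma$ is a letter and $\mu$ is a set of marks. We may assume that it has an initial state $q_0$ and a single final state $q_f$, which has no outgoing transitions and is entered exactly by the $\dagger$-transitions. Add a separate state $q_\infty$ that loops on every unmarked letter other than $\dagger$.

**The terminologies.** With a primitive concept $B_\sigma$ for each letter, $T_1$ is

$$S\prec(\exists R.S)\sqcap\bigsqcup_\sigma B_\sigma,\qquad L\prec\neg U.$$

The terminology $T_2$ adds the following, for all states $q\ne q_f$ and for $c=1,2,3$:

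$$\begin{aligned}
S&\prec\exists R.(Q_{q_0}\sqcup Q_{q_\infty}), &&(7)\\
Q_q&\prec\bigsqcup_{(q,\sigma,\mu,q')}\Big(B_\sigma\sqcap\mathop{\sqcap}\limits_{P\in\mu}P\sqcap\exists R.(O\sqcap Q_{q'})\Big), &&(8)\\
L&\prec\neg P_c\sqcup Y_c,\qquad U\prec\neg P'_c\sqcup Y'_c, &&(9)\\
Y_c&\prec\neg Y'_c\sqcap\forall R.(\neg O\sqcup Y_c),\qquad Y'_c\prec\forall R.(\neg O\sqcup Y'_c).\qquad &&(10)
\end{aligned}$$

The new symbols are private. Axioms (7) and (8) run the automaton, while (9) and (10) check that its marking is respected. The concept $O$ keeps different runs from interfering.

**A solution gives a separating set.** Take a fault-free word $\sigma_1\dots\sigma_n$ with rational values $v_1,\dots,v_n$. Writing $\forall R^i$ for $i$ nested quantifiers, let $\Sigma$ contain $\langle a{:}S\ge1\rangle$ and, for $1\le i\le n$,

$$\langle a{:}\forall R^i.\neg B_\sigma\ge1\rangle\ \ (\sigma\ne\sigma_i),\qquad\langle a{:}\forall R^i.L\ge v_i\rangle,\qquad\langle a{:}\forall R^i.U\ge1-v_i\rangle.$$

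A crisp path $a=0,1,\dots,n$ with a loop at $n$ gives a model of $T_1\cup\Sigma$. Put $S=1$ everywhere, put the letter $\sigma_i$ with $L=v_i$ and $U=1-v_i$ at $i\ge1$, and put any letter with $L=U=0$ at $0$.

Suppose $T_2\cup\Sigma$ has a model, which we may take to be finite. Axioms (7) and (8) yield a path $a,d_1,\dots,d_n$ with edges of degree $1$, and a run along it whose states, letters and marks all have value $1$. Also $O(d_i)=1$ for $i\ge2$. By $\Sigma$, the run reads $\sigma_1\dots\sigma_n$. As it reads $\dagger$, it starts in $q_0$ and is accepting.

Suppose the run puts $P_c$ at $p$ and $P'_c$ at $p'$. By (9), $Y_c(d_p)\ge v_p$ and $Y'_c(d_{p'})\ge1-v_{p'}$. By (10), both bounds persist up to $d_n$, where

$$v_p\le Y_c(d_n)\le1-Y'_c(d_n)\le v_{p'}.$$

So the marking is respected and the word has a fault, a contradiction.

**A separating set gives a solution.** Let $\Sigma$ be any public set satisfiable with $T_1$, and let $N$ be the grid generated by its degrees. Assume that every word with values in $N$ has a fault. We show that $T_2\cup\Sigma$ is satisfiable.

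Take a finite model $\mathcal I$ of $T_1\cup\Sigma$ over $N$, with domain $\Delta$. For each $d$ with $\varepsilon_d=S(d)>0$, the first axiom of $T_1$ gives an infinite path $d=d_0,d_1,\dots$ and letters $\sigma_1,\sigma_2,\dots$ such that

$$R(d_{i-1},d_i),\ S(d_i),\ B_{\sigma_i}(d_i)\ \ge\ \varepsilon_d\qquad(i\ge1).$$

Put $v_i=L(d_i)$, so that $U(d_i)\le1-v_i$.

We choose a run for $d$. If $\dagger$ never occurs, stay in $q_\infty$. Otherwise the prefix ending at the first $\dagger$ has a fault. Take an accepting run on that prefix with a respected marking, and afterwards stay in $q_f$ with no marks. In either case, choose $z_{d,c}\in[0,1]$ such that $v_p\le z_{d,c}$ if $p$ bears $P_c$, and $z_{d,c}\le v_p$ if $p$ bears $P'_c$.

The domain of the new interpretation $\mathcal J$ consists of $\Delta$ and the pairs $(d,i)$ with $\varepsilon_d>0$ and $i\ge1$. Let $\pi$ be the identity on $\Delta$, and let $\pi(d,i)=d_i$. Individuals keep their interpretation. Public primitive concepts and all roles take their values from $\mathcal I$ through $\pi$, with one exception: for $i\ge2$, an edge into $(d,i)$ has degree $0$ unless it comes from $(d,i-1)$.

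Each element $x$ has all the edges of $\pi(x)$ into $\Delta$, and each of its other nonzero edges duplicates one of these. By induction, every public concept has the same value at $x$ in $\mathcal J$ as at $\pi(x)$ in $\mathcal I$. Hence $\mathcal J$ satisfies $T_1\cup\Sigma$.

At $(d,i)$, interpret the private concepts as follows:

- $Q_q=\varepsilon_d$ for the state $q$ that the run has before position $i$;
- the marks of position $i$ have value $1$;
- $O=1$ if $i\ge2$;
- $Y_c=z_{d,c}$ and $Y'_c=1-z_{d,c}$.

All other private values are $0$.

Axiom (7) is witnessed at $x$ by $(\pi(x),1)$ whenever $S(x)>0$. Axiom (8) is witnessed at $(d,i)$ by the chosen transition and the element $(d,i+1)$. Axioms (9) hold by the choice of $z_{d,c}$. Axioms (10) hold because the only successor of $(d,i)$ with $O\ne0$ is $(d,i+1)$, which has the same values of $Y_c$ and $Y'_c$. So $\mathcal J$ is a model of $T_2\cup\Sigma$.

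It follows that a separating set with $n$ degrees yields a fault-free word over a grid with at most $2n+3$ points. This word spells a solution string of length less than $2n+3$. The reduction is therefore correct, and a computable bound on $n$ would decide Post's problem. □

The separating set built from a solution has one individual and no role assertions. The problem thus remains undecidable under that restriction, where its crisp counterpart is the conservative extension problem of Ghilardi et al. (2006).

## 7. Conclusions and Future Work

A fuzzy $\mathcal{ALC}$ terminology mentions no degree, and two thresholds reveal all its subsumptions. Yet telling two terminologies apart by primitive assertions can take a tower of degrees, although the problem is NEXPTIME-complete. With cycles and complex assertions, the problem is undecidable. Fuzziness costs nothing for entailment, but it has a price once we quantify over the assertions.

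Earlier undecidability results for fuzzy DLs concern satisfiability, and they encode words in truth values using the arithmetic of the Łukasiewicz or product t-norm (Cerami & Straccia, 2011; Borgwardt, Distel, & Peñaloza, 2015). Under Zadeh's connectives, satisfiability is decidable with general specialisations (Straccia, 2004; Stoilos, Straccia, Stamou, & Pan, 2006), even when constant shifts are added (Gebhart, Schröder, & Wild, 2025). The closest fuzzy work on hiding symbols that we know of is the uniform interpolation theorem of Gebhart et al. (2026), which concerns single formulas of the logic with shifts. In crisp $\mathcal{ALC}$, undecidability is known for stronger notions of comparison, based on models or on conjunctive queries (Botoeva et al., 2017).

Several of our tools come from elsewhere. Lemma 2 adapts the template method of Bienvenu et al. (2014), which gives NEXPTIME-completeness and exponential counterexamples for crisp atomic queries. Making a map uniform by Ramsey's theorem is the method of canonical functions (Bodirsky, Pinsker, & Tsankov, 2013; Klin, Lasota, Ochremiak, & Toruńczyk, 2016). In Lemma 3 the map must also preserve every public degree, and rounding makes this possible. The graphs of Lemma 4 descend from the shift graphs of Erdős and Hajnal (1968) and the type-graphs of Avart et al. (2017). Section 6 follows the familiar plan of accepting all faulty encodings, as in the universality problem for register automata (Neven, Schwentick, & Vianu, 2004). Encodings that avoid exact equalities appear in the work of Henzinger and Raskin (2000) on timed systems.

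Two points remain open. The first is whether interchangeability on arbitrary assertions is decidable for acyclic terminologies. Propositions 3 and 4 give lower bounds for that case, but our undecidability proof relies on the cycles in (10). The second is the exact height of the tower for primitive assertions, which we have placed between $\Omega(\sqrt s)$ and $O(s)$ for terminologies of size $s$.
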